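# A short proof of Major's estimate on the supremum of a class of partial sums of small i.i.d. random variables.

Claude

*Autonomous unpublished manuscript*

**Summary.** *P. Major estimated the tail of $\sup_{f\in\mathcal F}|\sum_{j=1}^n f(\xi_j)|$ for i.i.d. random variables $\xi_j$ and an $L_1$-dense class $\mathcal F$ whose members have very small expectations $E|f(\xi_1)|$. We prove his theorem, with a better constant, by counting certain subsets of a larger sample in two ways. The proof uses the $L_1$-dense property at a single scale. Beyond that it needs only Markov's inequality and the union bound.*

## 1. Introduction.

The subject of this note is Theorem 1 of Major's paper [5], on which the more general estimates of [6] are built. It concerns classes of functions of the following kind.

**Definition of $L_1$-dense classes of functions.** *A class $\mathcal F$ of measurable real functions on a measurable space $(X,\mathcal X)$ is $L_1$-dense with parameter $D$ and exponent $L$ if the following holds. For every probability measure $\nu$ on $(X,\mathcal X)$ and every $0<\varepsilon\le1$ there is a set $\mathcal F_{\varepsilon,\nu}\subset\mathcal F$ of at most $D\varepsilon^{-L}$ functions such that each $f\in\mathcal F$ satisfies $\int|f-g|\,d\nu<\varepsilon$ for some $g\in\mathcal F_{\varepsilon,\nu}$.*

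**Theorem 1.** *Let $\xi_1,\dots,\xi_n$, $n\ge2$, be independent random variables with common distribution $\mu$ on $(X,\mathcal X)$, and let $0<\rho\le n^{-200}$. Suppose that $\mathcal F$ is a finite or countable $L_1$-dense class with parameter $D\ge1$ and exponent $L\ge1$, and that $|f|\le1$ and $\int|f|\,d\mu\le\rho$ for every $f\in\mathcal F$. Then the sums $S_n(f)=\sum_{j=1}^nf(\xi_j)$ satisfy*

$$
P\left(\sup_{f\in\mathcal F}|S_n(f)|\ge u\right)\le D\rho^{Cu}\qquad\text{for all }u>41L \tag{1.1}
$$

*with $C=\frac{38}{41}$.*

Major states this with $C=\frac1{50}$ under the same hypotheses. His form follows because $\rho<1$.

An example from [5] shows what exponent can be expected. Let $L$ be an integer, let $\mu$ be uniform on a set of $M$ points, where $M$ is large, and let $\mathcal F$ consist of the indicators of the sets with at most $L$ points. Here $\rho=L/M$. The class is $L_1$-dense with exponent $L$ and parameter $(L+1)^L$: in $\mathcal F_{\varepsilon,\nu}$ it suffices to use the sets formed from the at most $L/\varepsilon$ points of $\nu$-measure at least $\varepsilon/L$. Some $L$-point set contains $\xi_1,\dots,\xi_L$, and each later $\xi_j$ falls into it with probability $\rho$. Hence for integers $L\le u\le n$ the probability in (1.1) is at least $\rho^{u-L}$. The Remark at the end of Section 3 shows that our argument comes arbitrarily close to this exponent.

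The only earlier proof of Theorem 1 known to us is Major's. He first bounds the probability that some $f\in\mathcal F$ equals 1 at each of $p$ points chosen uniformly from a finite set (Theorem 1A of [5]). This is done by induction on the size of the set, with a random halving and Hoeffding's inequality at every step. He then passes to sums by a dyadic decomposition of the values of the functions. General spaces are reached by discretizing both the functions and the measure and taking a limit.

We replace the induction, the decomposition and the discretization by one inequality, which can be proved directly on any space.

**Theorem 1B.** *Let $\xi_1,\xi_2,\dots$ be independent random variables with common distribution $\mu$ on $(X,\mathcal X)$, and let $0<\rho\le\frac12$. Suppose that $\mathcal F$ is a finite or countable $L_1$-dense class with parameter $D\ge1$ and exponent $L\ge1$, and that $\int|f|\,d\mu\le\rho$ for every $f\in\mathcal F$. Then for all integers $1\le p\le N$*

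$$
P\Big(\text{some } f\in\mathcal F \text{ satisfies } |f(\xi_j)|\ge 6N\rho \text{ for all } 1\le j\le p\Big)\le D\rho^{-L}\binom Np^{-1}. \tag{1.2}
$$

The ideas behind its proof are classical.

- Adding an independent sample and using the symmetry of the enlarged sample is the method of Vapnik and Červonenkis [9].
- An added sample much larger than the original one was used by Devroye [3] and by Komlós, Pach and Woeginger [4]; see also Catoni [2]. The proof of the $\varepsilon$-net bound in [4] is the closest model for ours. It deals with large sets that the sample misses, while we deal with small functions that the sample hits.
- Leaving a gap between two levels, so that an approximating function determines a set of sample points exactly, is the device behind the margin bounds of learning theory [1], [8].

What makes the present problem easy is that the added sample can have size of order $1/(n\rho)$, and a given function is still likely to be small at *all* of its points. So no sum has to be compared with its mean, and no concentration inequality is needed. The large size matters: inequalities based on an added sample of size $n$, such as those of [7], give a decay $e^{-cu}$ here instead of $\rho^{cu}$.

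Section 2 contains the proof of Theorem 1B, and Section 3 derives Theorem 1 from it. Neither section uses any result of the works cited above.

## 2. The proof of Theorem 1B.

Put $t=2N\rho$, and let $q$ denote the probability in (1.2). Call a $p$-element set $I\subset\{1,\dots,N\}$ *isolated* if some $f\in\mathcal F$ satisfies

$$
|f(\xi_j)|\ge3t\ \text{ for } j\in I,\qquad |f(\xi_j)|\le t\ \text{ for } j\in\{1,\dots,N\}\setminus I. \tag{2.1}
$$

For each $I$ this is a measurable event, since $\mathcal F$ is at most countable. We prove two statements.

**(a)** *For every outcome of $\xi_1,\dots,\xi_N$ there are at most $D(2\rho)^{-L}$ isolated sets.*

Fix the outcome and put $\nu=\frac1N\sum_{j=1}^N\delta_{\xi_j}$. If $f$ and $I$ satisfy (2.1), take $g\in\mathcal F_{2\rho,\nu}$ with $\int|f-g|\,d\nu<2\rho$. Then $|f(\xi_j)-g(\xi_j)|<2N\rho=t$ for every $j\le N$, and therefore

$$
I=\{j\le N:\ |g(\xi_j)|>2t\}.
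$$

Thus $g$ determines $I$, and there are at most $D(2\rho)^{-L}$ choices of $g$.

**(b)** *Each $p$-element set $I$ is isolated with probability at least $q/2$.*

List $\mathcal F$ as $f_1,f_2,\dots$, and let $A_l$ be the event that $f_l$ is the first function in the list satisfying the first condition of (2.1). These events are disjoint, they depend only on the $\xi_j$ with $j\in I$, and their probabilities add up to $q$. By Markov's inequality and the union bound, $f_l$ violates the second condition of (2.1) with probability at most $N\rho/t=\frac12$. That condition involves only the $\xi_j$ with $j\notin I$, so it is independent of $A_l$. Hence $I$ is isolated with probability at least $\sum_l\frac12P(A_l)=q/2$.

Statements (a) and (b) bound the expected number of isolated sets from above and from below. They give

$$
\binom Np\,\frac q2\le D(2\rho)^{-L}\le\frac12D\rho^{-L},
$$

where the last step uses $L\ge1$. This is (1.2). ∎

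## 3. The proof of Theorem 1.

We may assume that $u\le n$, since otherwise the event in (1.1) is empty. Put

$$
p=\lceil u\rceil-1,\qquad N=\left\lfloor\frac1{6n\rho}\right\rfloor .
$$

Since $\frac1{n\rho}\ge24$, we have $N\ge\frac1{6n\rho}-1\ge\frac1{8n\rho}$. Hence

$$
6N\rho\le\frac1n\qquad\text{and}\qquad\frac nN\le8n^2\rho\le n^5\rho\le\rho^{39/40}. \tag{3.1}
$$

In particular $1\le p\le n\le N$.

If $\sup_{f\in\mathcal F}|S_n(f)|\ge u$, then $|S_n(f)|>p$ for some $f\in\mathcal F$, because $p<u$. The terms with $|f(\xi_j)|<\frac1n$ contribute at most 1 to this sum altogether, and every other term contributes at most 1. So at least $p$ indices $j\le n$ satisfy $|f(\xi_j)|\ge\frac1n\ge6N\rho$.

Apply Theorem 1B to each of the $\binom np$ choices of $p$ indices. Together with (3.1) this yields

$$
P\left(\sup_{f\in\mathcal F}|S_n(f)|\ge u\right)
\le D\rho^{-L}\,\frac{\binom np}{\binom Np}
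\le D\rho^{-L}\left(\frac nN\right)^p
\le D\rho^{\frac{39}{40}p-L}. \tag{3.2}
$$

Finally, $u>41L\ge41$ gives $p\ge u-1\ge\frac{40}{41}u$ and $L\le\frac1{41}u$. The last exponent in (3.2) is therefore at least $\frac{38}{41}u$, which proves (1.1). ∎

*Remark.* The introduction of [5] asks whether the factor 41, or the constant $C$, can be brought arbitrarily close to 1 if the other constants are adjusted. The same proof shows that each of them can.

Fix $0<\eta<\frac12$, and replace the condition $\rho\le n^{-200}$ by $\rho\le n^{-K}$ with $K=\frac1\eta\big(5+\log_2\frac1\eta\big)$. Since $n\ge2$, this gives $8n^2/\eta\le\rho^{-\eta}$. For $1\le u\le n$ take $p=\lceil u-\eta\rceil$ and $N=\lfloor\eta/(6n\rho)\rfloor$. We have $\eta/(n\rho)\ge24$, so in place of (3.1) we get

$$
6N\rho\le\frac\eta n\qquad\text{and}\qquad\frac nN\le\frac{8n^2\rho}\eta\le\rho^{1-\eta}.
$$

If the supremum is at least $u$, then $|S_n(f)|>p-1+\eta$ for some $f$. This forces $|f(\xi_j)|\ge\eta/n$ for at least $p$ indices. As $p\ge(1-\eta)u$, the first two inequalities of (3.2) now give

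$$
P\left(\sup_{f\in\mathcal F}|S_n(f)|\ge u\right)\le D\rho^{(1-\eta)^2u-L}\qquad\text{for all }u\ge1. \tag{3.3}
$$

Given $A>1$ and $0<C<1-\frac1A$, choose $\eta$ with $(1-\eta)^2\ge C+\frac1A$. Then (3.3) yields the bound $D\rho^{Cu}$ for all $u\ge AL$ whenever $\rho\le n^{-K}$, where $K$ depends only on $A$ and $C$.

## References.

[1] P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. IEEE Trans. Inform. Theory 44, 525–536 (1998)

[2] O. Catoni, Improved Vapnik Cervonenkis bounds. arXiv:math/0410280 (2004)

[3] L. Devroye, Bounds for the uniform deviation of empirical measures. J. Multivariate Anal. 12, 72–79 (1982)

[4] J. Komlós, J. Pach, G. Woeginger, Almost tight bounds for $\varepsilon$-nets. Discrete Comput. Geom. 7, 163–173 (1992)

[5] P. Major, Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv:1407.1224 (2014). Journal version: Stochastic Process. Appl. 126, 100–117 (2016). We refer to the arXiv version throughout.

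[6] P. Major, Sharp tail distribution estimates for the supremum of a class of sums of i.i.d. random variables. Stochastic Process. Appl. 126, 118–137 (2016). Preprint version: arXiv:1407.1234

[7] F. Portier, A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719 (2026)

[8] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, M. Anthony, Structural risk minimization over data-dependent hierarchies. IEEE Trans. Inform. Theory 44, 1926–1940 (1998)

[9] V. N. Vapnik, A. Ya. Červonenkis, On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 264–280 (1971)
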